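# How Far Guidance Can Shift Class Speciation in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance is observed to move class speciation, the fall of the class-conditional entropy during denoising, toward higher noise. Handke et al. (2026) left the size and timing of this effect as an open problem. We give sharp bounds when each class is an isotropic Gaussian with a common variance, assuming exact scores and continuous-time sampling. The means, weights, number of classes $K$ and dimension are arbitrary. Guided uncertainty is measured by the log-loss of the unguided Bayes classifier.

With the stochastic sampler, guidance at scale $\omega$ is worth at most a factor $(1+\omega)^2$ in signal-to-noise ratio for $\omega\le1$, and $4\omega$ for $\omega\ge1$. With the deterministic sampler, the factor is $4(1+\omega)$. These factors are optimal for every $\omega>0$. For the stochastic sampler we also show that weak guidance is a pure time shift to first order, and that every constant scale accelerates speciation on average. Nevertheless, guidance can delay part of the transition. Up to one nat of entropy, the worst delay is a factor of order $\log K$.

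## 1. Introduction

A diffusion model settles the class of a sample within a limited range of noise levels (Raya & Ambrogioni, 2023; Biroli et al., 2024). Handke et al. (2026) showed that this range can be read from the class-conditional entropy, and measured the entropy in trained models. They also found that classifier-free guidance (Ho & Salimans, 2022) moves entropy production toward higher noise, mostly for classes whose unguided transition overlaps the guided interval. They asked for a theory of the magnitude and timing of this redistribution.

Such a theory would say what an unguided entropy curve predicts about a guided sampler. The difficulty is that guidance pushes each trajectory into regions that the unguided process rarely visits. With many classes, a push away from one competitor can also be a push toward another. The Gaussian-mixture analyses closest to this question avoid that interaction by taking two classes, or means that are nearly orthogonal or random.

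We work in the model of Handke et al., with one isotropic Gaussian of common variance per class and exact scores, and place no restriction on the means or weights. Write $H(s)$ for the unguided class entropy at signal-to-noise ratio (SNR) $s$. Write $H_\omega(s)$ for the log-loss of the same Bayes classifier on guided trajectories. Our main result, for the stochastic sampler at a constant scale, is

$$
H_\omega(s)\ \ge\ H\big(\kappa(\omega)\,s\big),\qquad
\kappa(\omega):=\begin{cases}(1+\omega)^2,&0\le\omega\le1,\\ 4\omega,&\omega\ge1.\end{cases}\tag{1}
$$

We establish four things.

1. The factor $\kappa(\omega)$ is optimal for every $\omega>0$, and (1) extends to time-dependent scales. For the deterministic sampler the optimal factor is $4(1+\omega)$ (Theorem 1).
2. For the stochastic sampler, the entropy removed at a noise level is at most $2\omega$ times the unguided entropy production per unit log-SNR at that level. Every mixture attains this bound to first order in $\omega$ (Theorem 2).
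3. Raising a constant scale always accelerates speciation in a time-integrated sense. For the stochastic sampler, the area between the entropy curves bounds the distortion of the output (Theorem 3 and Corollary 4).
4. Acceleration can fail at a given noise level. For the stochastic sampler and a tolerance of one nat, the worst delay is a factor of order $\log K$ in SNR (Theorem 5).

For fixed $K$ and weights, (1) also holds asymptotically for non-Gaussian classes with bounded covariance and radius $O(\sqrt d)$, at SNR of order $1/d$ (Proposition 6). It cannot hold for arbitrary multimodal classes (Section 6).

## 2. Related Work

**Information theory.** We use the I-MMSE identity of Guo et al. (2005) and the Gaussian-channel description of the reverse process (El Alaoui & Montanari, 2022). Guidance acts as feedback in this channel, and the trajectory identity in Theorem 2 is an elementary observation of the kind used by Kadota et al. (1971). Our key lemma combines the matrix scaling of Sinkhorn (1964) with a Bhattacharyya estimate of the type found in Gallager (1965) and Kolchinsky & Tracey (2017). Chen et al. (2026) and Gao et al. (2026) use information-theoretic objectives to choose guidance schedules.

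**Physics perspective.** Biroli et al. (2024) and Achilli et al. (2026) locate the unguided speciation time. Pavasovic et al. (2025), working mainly with two Gaussians, argue that guidance acts before this time and that its distortion vanishes in high dimension. Ventura et al. (2026) study how distortion depends on the number of classes. Corollary 4 gives a non-asymptotic distortion bound for every arrangement of the means.

**Guidance and classifier confidence.** The closest rigorous work is Wu et al. (2024). They prove that guidance raises classifier confidence in Gaussian mixtures with two components, or under a near-orthogonality condition on the means. Theorem 5 shows that some condition is needed, and Theorem 3 gives a version that needs none. Its proof uses the standard variational inequality for convex gradient flows (Brézis, 1973).

Chidambaram et al. (2024) analyze two-component examples. Li & Jiao (2025) show that guidance improves the mean reciprocal classifier probability for general data. Peng & Ma (2026) note that guidance raises the instantaneous growth of the posterior at a fixed state, which does not settle its behavior along a trajectory. We know of no earlier bound that compares guided and unguided entropies at different noise levels for arbitrary means.

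## 3. Preliminaries

### 3.1 Diffusion Models

Let $Z\in\{1,\dots,K\}$ have probabilities $w_k>0$, and let $X_0\mid Z=k\sim\mathcal N(\mu_k,\sigma_0^2I_d)$. For a forward kernel $\mathcal N(\alpha_tx_0,\sigma_t^2I_d)$, put

$$
s=\frac{\alpha_t^2}{\alpha_t^2\sigma_0^2+\sigma_t^2},\qquad Y_s=\frac{s\,X_t}{\alpha_t}.
$$

Then $Y_s\mid Z=k\sim\mathcal N(s\mu_k,sI_d)$. Sampling runs from $s=0$ to $s=\sigma_0^{-2}$, where it outputs $Y_s/s$. The equations below do not involve $\sigma_0$, so we study them for all $s\ge0$.

The class posterior and the posterior mean of $\mu_Z$ are

$$
\gamma_k(s,y)=w_k\,e^{\langle\mu_k,y\rangle-s|\mu_k|^2/2-F(s,y)},\qquad a(s,y)=\sum_k\gamma_k(s,y)\,\mu_k,
$$

where $F$ normalizes $\gamma$. The function $F$ is convex in $y$, with gradient $a$. Hence $\log\gamma_k$ is concave in $y$, with gradient $\mu_k-a$. The map $a$ is bounded, Lipschitz in $y$, and monotone:

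$$
\langle a(s,y)-a(s,y'),\,y-y'\rangle\ge0.\tag{2}
$$

Guidance uses $1+\omega$ times the conditional score minus $\omega$ times the unconditional score, so $\omega=0$ is unguided conditional sampling. A *schedule* is a bounded measurable function $\omega(s)\ge0$, shared by all classes. For target class $Z$, the guided reverse SDE is the *stochastic sampler*

$$
dY_s^\omega=\Big[\mu_Z+\omega(s)\big(\mu_Z-a(s,Y_s^\omega)\big)\Big]ds+dW_s,\qquad Y^\omega_0=0.\tag{3}
$$

With $\tau=\sqrt s$, the guided probability-flow ODE is the *deterministic sampler*

$$
Y_s^\omega=s\mu_Z+\tau n_\tau,\qquad \frac{dn_\tau}{d\tau}=\omega\big(\mu_Z-a(s,Y_s^\omega)\big),\qquad n_0=G.\tag{4}
$$

The Brownian motion $W$ and the standard Gaussian vector $G$ are independent of $Z$.

### 3.2 Information Theory

Entropies are in nats. The unguided profile is $H(s):=H(Z\mid s\mu_Z+\sqrt s\,G)$. We use three standard facts.

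First, $H'(s)=-m(s)/2$, where $m(s)$ is the minimum mean-square error for $\mu_Z$ at SNR $s$ (Guo et al., 2005).

Second, observing the path $r\mapsto W_r+\mu_Z\int_0^r\theta$ on $[0,s]$, for deterministic $\theta$, is equivalent to one observation at SNR $\int_0^s\theta^2$. The SNRs of conditionally independent observations add.

Third, Shannon entropy is at most Rényi entropy of order $1/2$. With Jensen's inequality this gives

$$
H(s)\le\log\sum_{j,k}\sqrt{w_jw_k}\;e^{-s|\mu_j-\mu_k|^2/8}.\tag{5}
$$

## 4. Theoretical Analysis

This section states the results and explains their mechanism. Appendix A proves the bounds, and Appendix B proves the optimality claims.

### 4.1 Problem Setup: Uncertainty under Guidance

Like Handke et al., we evaluate the unguided posterior along guided trajectories. We score it by the log-loss

$$
H_\omega(s):=-\mathbb E\log\gamma_Z(s,Y_s^\omega),\qquad Z\sim w.
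$$

This notation refers to the stochastic sampler. We write $H^{\rm det}_\omega$ for the deterministic one. Both equal $H$ when $\omega=0$.

Since $(\partial_s+\frac12\Delta)e^F=0$, Itô's formula along (3) gives

$$
d\log\gamma_Z=\langle\mu_Z-a,dW_s\rangle+\big(\omega+\tfrac12\big)|\mu_Z-a|^2ds.\tag{6}
$$

Thus $H_\omega$ is non-increasing. At a given state, guidance multiplies entropy production by $1+2\omega$. But guidance also changes the state, so (6) alone does not compare $H_\omega$ with $H$.

### 4.2 The Largest Advance

**Theorem 1.** *Consider any mixture of Section 3.1 and any $s\ge0$.*

*(a) For every schedule,*
$$H_\omega(s)\ge H\Big(\int_0^s\kappa(\omega(r))\,dr\Big).$$

*(b) For every constant scale, $H^{\rm det}_\omega(s)\ge H(4(1+\omega)s)$.*

*(c) For every constant $\omega>0$, both factors are optimal. If $\kappa'<\kappa(\omega)$, some mixture has $H_\omega(s)<H(\kappa's)$ for some $s$. If $\kappa'<4(1+\omega)$, some mixture has $H^{\rm det}_\omega(s)<H(\kappa's)$ for some $s$.*

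To see where $\kappa$ comes from, split the class signal $(1+\omega)\mu_Z$ in (3) into $\theta\mu_Z$ and a remainder. The first part, together with the noise, is a Gaussian observation that supplies SNR at rate $\theta^2$.

Given that observation, the sampler's state is a Lipschitz function of $\mu_Z$, by (2). Lemma 7 shows that a noiseless $L$-Lipschitz signal, read by the posterior $\gamma$, is worth at most $4L$ in SNR. The total rate is therefore at most

$$
\min_{0\le\theta\le1+\omega}\big[\theta^2+4(1+\omega-\theta)\big]=\kappa(\omega).
$$

The minimizer stops growing at $\theta=2$, which explains the change of regime at $\omega=1$.

Part (a) also covers guidance on a limited interval (Kynkäänniemi et al., 2024). A scale $\omega$ applied on $[s_1,s_2]$ is worth at most $(\kappa(\omega)-1)(s_2-s_1)$ extra SNR at any later time. It cannot appreciably advance a transition that occurs at much larger SNR.

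### 4.3 Magnitude of the Redistribution

**Theorem 2.** *Consider the stochastic sampler with any schedule, and put $S(s):=\int_0^s(1+\omega)^2dr$.*

*(a) The entropy removed by guidance satisfies*
$$H(s)-H_\omega(s)\le2\,|H'(s)|\int_0^s\omega(r)\,dr.$$

*(b) The entropy of $Z$ given the whole guided trajectory on $[0,s]$ is exactly $H(S(s))$, and*
$$0\le H_\omega(s)-H(S(s))\le\int_0^s\omega(r)^2\,|H'(S(r))|\,dr.$$

For a constant scale, (a) reads $H-H_\omega\le2\omega\,|dH/d\log s|$. Guidance can therefore lower the entropy substantially only where the unguided entropy is already changing.

For a constant scale, the right side of (b) is $\omega^2/(1+\omega)^2$ times the information $H(0)-H(S(s))$. For a general schedule, (b) gives

$$
H_{\epsilon\omega}(s)=H\Big(s+2\epsilon\int_0^s\omega\Big)+O(\epsilon^2).
$$

So weak guidance is a time shift that does not depend on the geometry, and every mixture attains (a) to first order.

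Part (b) extends to the partitioned entropies of Handke et al. Take disjoint sets of classes $\mathcal S_0,\mathcal S_1$ with union $\mathcal S$. Condition on $Z\in\mathcal S$, and measure the log-loss of the binary posterior induced by $\gamma$. Then the two-sided bound in (b) holds for these profiles, with its right side divided by $\mathbb P(Z\in\mathcal S)$.

### 4.4 Acceleration on Average and Delay

**Theorem 3.** *Run the stochastic sampler with two schedules $\omega,\omega'$, using the same target class and noise. Put $\ell_r^\omega:=\log\gamma_Z(r,Y_r^\omega)$. On every trajectory,*

$$
\tfrac12\big|Y_s^\omega-Y_s^{\omega'}\big|^2\le\int_0^s\big(\omega(r)-\omega'(r)\big)\big(\ell^\omega_r-\ell^{\omega'}_r\big)\,dr.\tag{7}
$$

*For the deterministic sampler, (7) holds with $dr$ replaced by $s\,dr/(2r)$.*

In particular, for constant scales, $\int_0^sH_\omega\,dr$ is non-increasing in $\omega$ for every $s$.

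When $K\ge2$ and the means are distinct, define the *mean advance*

$$
\mathcal T(\omega):=\frac1{H(0)}\int_0^\infty\big(H(s)-H_\omega(s)\big)\frac{ds}s.
$$

It is the distance by which the center of the entropy-production curve moves along the $\log s$ axis.

**Corollary 4.** *Consider the stochastic sampler at constant scale, with $K\ge2$ means at mutual distance at least $\delta>0$.*

*(a) The mean advance is non-decreasing in $\omega$, and*
$$\frac{\omega}{(1+\omega)^2}\le\mathcal T(\omega)\le\log\kappa(\omega).$$

*(b) If $\sigma_0>0$, the guided and unguided outputs generated from the same class and noise satisfy*
$$
\mathbb E|X^\omega-X^0|^2\le2\omega\sigma_0^4\int_0^{\sigma_0^{-2}}(H-H_\omega)\,ds\le\frac{8\omega\sigma_0^4\,(\log^2K+4)}{\delta^2}.
$$

For $\delta^2\asymp d$ and fixed $\sigma_0$, the total squared distortion thus vanishes whenever $\omega\log^2K=o(d)$.

Acceleration on average does not imply acceleration at each noise level.

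**Theorem 5.** *Consider the stochastic sampler at a constant scale $\omega>0$.*

*(a) Every mixture satisfies $H_\omega(s)\le\frac1s\int_0^sH(r)\,dr$ for $s>0$. In particular, for $K\ge3$,*
$$H_\omega(s\log K)\le H(s)+1.$$

*(b) There are constants $c,s>0$, depending only on $\omega$, such that for every large even $K$ some equiprobable mixture satisfies*
$$H_\omega(c\,s\log K)\ge H(s)+2.$$

### 4.5 Speciation Time under VP and VE-EDM

For the variance-preserving (VP) process with $\sigma_0=1$, we have $s=e^{-2t}$. For the variance-exploding process (VE-EDM), $s=(\sigma_0^2+t^2)^{-1}$, so an advance by a factor $\kappa$ multiplies $\sigma_0^2+t^2$ by $\kappa$. The table collects the results for a constant scale. All rows except the last concern the stochastic sampler.

| Quantity | SNR factor | Shift in VP time |
|---|---|---|
| Advance under weak guidance, any mixture | $1+2\omega$, to first order | $\omega$, to first order |
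| Largest advance, $\omega\le1$ | $(1+\omega)^2$ | $\log(1+\omega)$ |
| Largest advance, $\omega\ge1$ | $4\omega$ | $\frac12\log(4\omega)$ |
| Largest delay, up to one nat | $\Theta_\omega(\log K)$ | $\frac12\log\log K+O_\omega(1)$ |
| Largest advance, deterministic sampler | $4(1+\omega)$ | $\frac12\log(4+4\omega)$ |

None of these shifts depends on the dimension.

### 4.6 Extension to Non-Gaussian Classes

Now let class $k$ be any law with bounded support and mean $\mu_k$, and put $s=\alpha_t^2/\sigma_t^2$. Let $\tilde H_\omega$ be its log-loss profile under the guided stochastic sampler with exact scores. Let $H_\omega$ be the profile of Section 4.1 with the same means and weights. Define

$$
\varepsilon(s):=\max_k\mathrm{KL}\big(\mathrm{Law}(sX_0+\sqrt s\,G\mid Z=k)\,\big\|\,\mathcal N(s\mu_k,sI_d)\big).
$$

**Proposition 6.** *For a constant scale $\omega\ge0$ and $\varepsilon(s)\le1$,*
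$$|\tilde H_\omega(s)-H_\omega(s)|\le C\,\varepsilon(s)^{1/4},$$
*where $C$ depends only on $\omega$ and the weights. If every class has covariance at most $\beta I_d$ and lies within $\sqrt{\beta d}$ of its mean, then $\varepsilon(s)\le T^2\beta^2e^{T\beta}/(2d)$ for $s\le T/d$.*

Classes whose means are at distance of order $\sqrt d$ speciate at $s\asymp1/d$. On this scale, for fixed $\omega$, $\beta$ and weights, inequality (1) therefore holds for such classes up to an error $O(d^{-1/4})$, whatever their shape.

## 5. Extremal Mixtures

The examples in Appendix B show three ways in which coarse class structure changes the effect of guidance on a fine distinction.

**Hidden siblings.** Take many orthogonal clusters, each containing two nearby classes. Until the cluster is identified, the unconditional denoiser barely responds to the direction separating the two siblings. Guidance then amplifies their signal by the full factor $1+\omega$, without the usual saturation. This attains $\kappa(\omega)$, at small residual entropy.

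**Overshoot.** Place the siblings along the cluster's own direction instead. The push that identifies the cluster carries the trajectory past the inner sibling and toward the outer one. Undoing this error takes a factor of order $\log K$ in SNR.

**Noise removal.** In the deterministic sampler, distant classes on opposite sides of the target squeeze the initial noise toward zero, and no new noise replaces it. This works for every $\omega>0$. It explains why the optimal deterministic factor tends to $4$, rather than $1$, as $\omega\downarrow0$.

## 6. Limitations and Future Work

The results assume exact scores and continuous time, and we report no experiments. Our observable is a log-loss with the true class priors. The algorithm of Handke et al. averages a binary entropy with rebalanced priors, and the two need not agree under guidance.

Optimality in Theorem 1 is a worst-case statement for constant scales. Our examples attain it in the tail of the entropy curve. We do not claim that the lower bound on $\mathcal T$ is sharp.

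Some assumption on the classes is necessary. Take two equally likely classes on the points $\pm1$, with masses $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Identity (6) holds with $\mu_Z$ replaced by the class denoiser. So for $\omega>0$, $1/\gamma_Z$ is a bounded strict supermartingale that starts at $2$ and converges to $4/3$ or $4$. The limit $4$ then has probability below $1/4$. The guided loss ends below the entire unguided curve, and no time shift bounds it.

The corresponding laws for anisotropic classes, and for classes separated only by higher moments (Achilli et al., 2026), remain open.

## 7. Conclusion

In isotropic Gaussian mixtures with a common variance, the unguided entropy curve tightly constrains guidance for every arrangement of the classes. For the stochastic sampler it determines the first-order effect exactly, limits the advance to the factor $\kappa(\omega)$, limits the delay to a factor $\log K$ up to one nat, and bounds the distortion of the output.

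## Appendix A. Bounds on the Guided Entropy

### A.1 The Value of a Lipschitz Signal

For a positive probability vector $\nu$, let $H^\nu$ be the unguided profile with prior $\nu$ in place of $w$. The posterior $\gamma$ below keeps its original weights.

**Lemma 7.** *If $|y_j-y_k|\le L|\mu_j-\mu_k|$ for all $j,k$, then for every $s$,*
$$-\sum_k\nu_k\log\gamma_k(s,y_k)\ge H^\nu(4L).$$

*Proof.* Put $Q_{jk}:=\gamma_k(s,y_j)$ and $B_{jk}:=e^{-L|\mu_j-\mu_k|^2/2}$. The weights and normalizers cancel in the ratio

$$
\frac{Q_{jk}Q_{kj}}{Q_{jj}Q_{kk}}=e^{-\langle\mu_j-\mu_k,\,y_j-y_k\rangle}\ge B_{jk}^2.\tag{8}
$$

The function $\frac12\sum_{j,k}u_jB_{jk}u_k-\sum_k\nu_k\log u_k$ tends to infinity at the boundary of $(0,\infty)^K$ and at infinity. It therefore has a minimizer $u$. Its first-order conditions say that the symmetric matrix $\Pi_{jk}:=u_jB_{jk}u_k$ has row sums $\nu_j$.

By symmetry of $\Pi$ and (8),

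$$
\sum_{j,k}\Pi_{jk}\log Q_{jk}\ge\sum_{j,k}\Pi_{jk}\log B_{jk}+\sum_k\nu_k\log Q_{kk}.
$$

The rows of $Q$ sum to one, so Gibbs' inequality gives

$$
\sum_{j,k}\Pi_{jk}\log Q_{jk}\le\sum_{j,k}\Pi_{jk}\log\frac{\Pi_{jk}}{\nu_j}=\sum_{j,k}\Pi_{jk}\log B_{jk}-\sum_k\nu_k\log\frac{\nu_k}{u_k^2}.
$$

Together, these imply

$$
-\sum_k\nu_k\log Q_{kk}\ge\sum_k\nu_k\log\frac{\nu_k}{u_k^2}.\tag{9}
$$

Let $p_k$ be the density of $\mathcal N(2\sqrt L\,\mu_k,I_d)$, an observation at SNR $4L$. Then $\int\sqrt{p_jp_k}=B_{jk}$. Define

$$
p:=\sum_k\nu_kp_k,\qquad g:=\sum_ku_k\sqrt{p_k},\qquad \rho_k:=\frac{\nu_kp_k}p,\qquad q_k:=\frac{u_k\sqrt{p_k}}g.
$$

Here $\rho$ is the true posterior for this observation, and $q$ is a probability vector. Also $\int g^2=\sum_{j,k}\Pi_{jk}=1$, so $g^2$ is a density. Pointwise,

$$
\log\frac{\nu_k}{u_k^2}=-\log\rho_k+2\log\frac{\rho_k}{q_k}+\log\frac p{g^2}.
$$

Average under the joint law $\nu_kp_k$. The first term gives $H^\nu(4L)$. The other two give relative entropies, which are nonnegative. With (9), this proves the lemma. ∎

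### A.2 Conditioning on Part of the Signal

**Lemma 8.** *Let $\theta$ be deterministic and measurable with $0\le\theta\le1+\omega$, and put $U_r:=W_r+\mu_Z\int_0^r\theta$. There are functions $y_1,\dots,y_K$ of the path $U_{[0,s]}$ such that the stochastic sampler satisfies $Y_s^\omega=y_Z$, and*

$$
|y_j-y_k|\le L|\mu_j-\mu_k|,\qquad L:=\int_0^s(1+\omega-\theta)\,dr.
$$

*Proof.* For each $k$, let $y_k(\cdot)$ be the unique solution of

$$
y_k(r)=U_r+\int_0^r\big[(1+\omega-\theta)\mu_k-\omega\,a(v,y_k(v))\big]dv,
$$

and put $y_k:=y_k(s)$. For $k=Z$ this equation is (3). The difference $\eta=y_j(\cdot)-y_k(\cdot)$ is absolutely continuous and starts at zero. By (2),

$$
\frac d{dr}\frac{|\eta|^2}2\le(1+\omega-\theta)\,|\mu_j-\mu_k|\,|\eta|.
$$

Integrating gives the claim. ∎

### A.3 Proof of Theorem 1(a) and (b)

**(a)** Take $\theta=\min(1+\omega,2)$, and let $\nu$ be the posterior of $Z$ given $U_{[0,s]}$. Conditionally on this path, the vectors $y_k$ are fixed. Lemmas 7 and 8 give

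$$
H_\omega(s)=\mathbb E\Big[-\sum_k\nu_k\log\gamma_k(s,y_k)\Big]\ge\mathbb E\,H^\nu(4L).
$$

The right side is the entropy of $Z$ given $U_{[0,s]}$ and a further observation at SNR $4L$. It therefore equals $H(\int_0^s\theta^2+4L)$. Finally, $\theta^2+4(1+\omega-\theta)=\kappa(\omega)$.

**(b)** The variable $V=Y^\omega/\tau$ solves

$$
\frac{dV}{d\tau}=(1+\omega)\mu_Z-\omega\,a(\tau^2,\tau V),\qquad V_0=G.
$$

Solve this equation for every class with the same $G$. As in Lemma 8, the solutions satisfy $|V^j_\tau-V^k_\tau|\le(1+\omega)\tau|\mu_j-\mu_k|$. Since $G$ is independent of $Z$, we can condition on $G$ and apply Lemma 7 with $\nu=w$ and $L=(1+\omega)s$. ∎

### A.4 Proof of Theorem 2

**(a)** Use Lemma 8 with $\theta=1$, so $L=\int_0^s\omega$. The posterior given $U_{[0,s]}$ is $\nu=\gamma(s,U_s)$. Put $\bar\mu=\sum_k\nu_k\mu_k$. Concavity gives

$$
\log\gamma_k(s,y_k)\le\log\nu_k+\langle\mu_k-\bar\mu,\,y_k-U_s\rangle.
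$$

The average of the last term under $\nu$ is

$$
\tfrac12\sum_{j,k}\nu_j\nu_k\langle\mu_j-\mu_k,\,y_j-y_k\rangle\le L\sum_k\nu_k|\mu_k-\bar\mu|^2.
$$

Taking expectations yields $H(s)-H_\omega(s)\le L\,m(s)=2L|H'(s)|$.

**(b)** Take $\theta=1+\omega$. Then $y_k(\cdot)$ does not depend on $k$, so $U$ determines $Y^\omega$. Conversely, $U_r=Y_r^\omega+\int_0^r\omega\,a(v,Y_v^\omega)\,dv$. The two paths thus carry the same information, namely that of SNR $S(s)$.

If $\nu$ is the posterior given either path, then

$$
H_\omega(s)-H(S(s))=\mathbb E\,\mathrm{KL}\big(\nu\,\|\,\gamma(s,Y_s^\omega)\big)\ge0.\tag{10}
$$

Any function of the path estimates $\mu_Z$ with mean-square error at least $m(S(s))$. By (6), for almost every $s$,

$$
\frac d{ds}\big[H_\omega(s)-H(S(s))\big]\le\Big[-\big(\omega+\tfrac12\big)+\tfrac12(1+\omega)^2\Big]m(S(s))=\omega^2|H'(S(s))|.
$$

Integrating proves (b).

For a partition, the corresponding excess loss is $\mathbb E[\nu(\mathcal S)\,D]/\mathbb P(Z\in\mathcal S)$. Here $D$ is the relative entropy between the binary posteriors induced by $\nu$ and $\gamma$. The chain rule gives $\nu(\mathcal S)D\le\mathrm{KL}(\nu\|\gamma)$, so the extension follows from (10). ∎

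### A.5 Proofs of Theorem 3, Corollary 4 and Theorem 5(a)

**Theorem 3.** Put $\xi=Y^\omega-Y^{\omega'}$, and let $\ell=\log\gamma_Z(r,\cdot)$. The noise cancels, so

$$
\dot\xi=\omega\nabla\ell(Y^\omega)-\omega'\nabla\ell(Y^{\omega'}).
$$

Concavity gives

$$
\langle\nabla\ell(Y^\omega),\xi\rangle\le\ell^\omega_r-\ell^{\omega'}_r\le\langle\nabla\ell(Y^{\omega'}),\xi\rangle.
$$

Since $\omega,\omega'\ge0$, we obtain $\langle\xi,\dot\xi\rangle\le(\omega-\omega')(\ell_r^\omega-\ell_r^{\omega'})$. Integration gives (7).

For (4), we have $\xi=\tau(n-n')$. The same argument bounds $\frac d{d\tau}\frac12|n-n'|^2$ by $(\omega-\omega')(\ell^\omega-\ell^{\omega'})/\tau$. This is integrable at zero because $\xi=O(\tau^2)$. Integrate and multiply by $s$. ∎

**Corollary 4.** By (5), $H(s)\le\log(1+Ke^{-s\delta^2/8})$. Using $\log(1+e^x)=x_++\log(1+e^{-|x|})$, we get

$$
\int_0^\infty H\,ds\le\frac8{\delta^2}\Big(\frac12\log^2K+2\Big).\tag{11}
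$$

Part (b) follows from (7) with $\omega'=0$, since $X^\omega=\sigma_0^2\,Y^\omega_{\sigma_0^{-2}}$.

For (a), Theorem 3 and (11) show that every $H_\omega$ is integrable. Also $H-H_\omega=O(s)$ near zero, by (6). Fubini's theorem therefore gives

$$
H(0)\,\mathcal T(\omega)=\int_0^\infty\frac1{s^2}\int_0^s(H-H_\omega)\,dr\,ds.\tag{12}
$$

The inner integral is non-decreasing in $\omega$, hence so is $\mathcal T$. Next,

$$
Y_s^\omega-Y_s^0=\omega s\Big(\mu_Z-\frac1s\int_0^sa(r,Y_r^\omega)\,dr\Big).
$$

The subtracted term is a function of the guided path. By Theorem 2(b), the mean square of this difference is at least $\omega^2s^2m((1+\omega)^2s)$. So (7) gives

$$
\int_0^s(H-H_\omega)\,dr\ge\omega s^2\,\big|H'((1+\omega)^2s)\big|.
$$

Substituting into (12) proves the lower bound. The upper bound follows from (1) and the identity $\int_0^\infty(H(s)-H(\kappa s))\,ds/s=H(0)\log\kappa$. ∎

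**Theorem 5(a).** Since $H_\omega$ is non-increasing, Theorem 3 gives $sH_\omega(s)\le\int_0^sH_\omega\le\int_0^sH$. For $T\ge1$ it follows that $H_\omega(Ts)\le H(0)/T+H(s)$. Take $T=\log K\ge H(0)$. ∎

### A.6 Proof of Proposition 6

Tildes denote the non-Gaussian model. Write $\tilde a_k$ and $\tilde a$ for its conditional and unconditional denoisers, and $\|\cdot\|$ for the $L^2([0,s])$ norm along a path. Let $\mathbb P_k$ and $\tilde{\mathbb P}_k$ be the unguided path laws of class $k$, with mixtures $\mathbb P$ and $\tilde{\mathbb P}$.

Their densities with respect to Wiener measure depend only on the endpoint. Hence $\mathrm{KL}(\tilde{\mathbb P}_k\|\mathbb P_k)\le\varepsilon$. The chain rule for the joint law of label and path gives

$$
\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\tilde{\mathbb E}\,\mathrm{KL}(\tilde\gamma\|\gamma)\le\varepsilon,\tag{13}
$$

with posteriors evaluated at time $s$. Girsanov's theorem then gives

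$$
\tilde{\mathbb E}_k\|\tilde a_k-\mu_k\|^2\le2\varepsilon,\qquad\tilde{\mathbb E}\|\tilde a-a\|^2\le2\varepsilon.\tag{14}
$$

By Girsanov's theorem and (6) at scale zero, the guided law of class $k$ has density

$$
(\gamma_k/w_k)^\omega\,\psi(\|\mu_k-a\|),\qquad\psi(x):=e^{-\omega(1+\omega)x^2/2},
$$

with respect to $\mathbb P_k$. This is the Feynman–Kac weight familiar from Skreta et al. (2025). Put $\phi(x):=-x^{1+\omega}\log x$. Since $w_k\,d\mathbb P_k=\gamma_k\,d\mathbb P$,

$$
H_\omega(s)=\sum_kw_k^{-\omega}\,\mathbb E\big[\phi(\gamma_k)\,\psi(\|\mu_k-a\|)\big].
$$

The same formula holds with tildes and with $\tilde a_k$ in place of $\mu_k$. The function $\psi$ is bounded and Lipschitz. The function $\phi$ is $\frac12$-Hölder on $[0,1]$ and satisfies $\phi(x)\le\sqrt x$. We pass from the non-Gaussian formula to the Gaussian one in three steps.

1. Replace $\|\tilde a_k-\tilde a\|$ by $\|\mu_k-a\|$. By Cauchy–Schwarz, (14) and $\tilde\gamma_k\,d\tilde{\mathbb P}=w_k\,d\tilde{\mathbb P}_k$, this costs $O(\sqrt\varepsilon)$.
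2. Replace $\tilde\gamma_k$ by $\gamma_k$. By (13) and Pinsker's inequality, this costs $O(\varepsilon^{1/4})$.
3. Replace $\tilde{\mathbb P}$ by $\mathbb P$. The integrand is bounded, so (13) and Pinsker's inequality give a cost $O(\sqrt\varepsilon)$.

For the last claim, let $\zeta,\zeta'$ be independent centered samples of one class. Relative entropy is at most the chi-square divergence. Here that divergence is

$$
\mathbb E\,e^{s\langle\zeta,\zeta'\rangle}-1\le\tfrac12s^2e^{s\beta d}\,\mathbb E\langle\zeta,\zeta'\rangle^2\le\tfrac12s^2e^{s\beta d}\beta^2d.\qquad\blacksquare
$$

## Appendix B. Analysis of the Extremal Mixtures

Fix a constant $\omega>0$, and let $\Phi$ be the standard normal distribution function. Binary entropy is at least the Bayes error. So if two equally weighted classes have total weight $q$ and are at distance $2D$, revealing whether $Z$ belongs to this pair gives

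$$
H(s)\ge q\,\Phi(-D\sqrt s).\tag{15}
$$

If all classes form such pairs, revealing the pair gives (15) with $q=1$.

### B.1 Orthogonal Clusters

Take orthonormal vectors $e_1,e_1',\dots,e_M,e_M'$ and $K=2M$ equiprobable means

$$
\mu_{j,b}=Re_j+bf_j,\qquad b=\pm1,\qquad\big(\omega+\tfrac12\big)R^2=\log M.
$$

We use either $f_j=De_j'$ or $f_j=(\alpha/R)e_j$, with $D$ or $\alpha$ fixed as $M\to\infty$. Implicit constants below do not depend on $M$. For large $M$, all inner products between means are nonnegative. Hence $\langle\mu_{j,b},a\rangle\ge0$.

Run the stochastic sampler with a target in cluster $1$. Call $\langle\mu_{j,b},Y_r\rangle-r|\mu_{j,b}|^2/2$ the *exponent* of class $(j,b)$. Let $\mathcal Z_r$ be the sum of the exponentials of the exponents outside cluster $1$. Put

$$
\pi_r:=\gamma_{1,+}+\gamma_{1,-},\qquad\Gamma_s:=\int_0^s(1-\pi_r)\,dr.
$$

**Lemma 9.** *For every $\epsilon\in(0,\frac12)$ there is $c>0$ with $\mathbb P(\Gamma_1<1-2\epsilon)=O(e^{-cR})$.*

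*Proof.* All estimates are uniform in $r\le1-\epsilon$. By (3), the exponent of a class with mean $\mu$ in cluster $1$ is at most

$$
\langle\mu,W_r\rangle+\big(\omega+\tfrac12\big)rR^2+O(R).
$$

Except with probability $O(e^{-cR})$, both exponents in this cluster are therefore at most $r\log M+O(R^{3/2})$.

Let $\rho=|\mu_{j,+}|$ and $J=\{j\ne1:\langle\mu_{j,+},W_r\rangle\ge r\rho^2\}$. Then $|J|$ is binomial, with mean

$$
(M-1)\,\Phi(-\sqrt r\rho)\ge cMe^{-r\rho^2/2}/R\ge e^{\omega R^2-O(R)}.
$$

By Chebyshev's inequality, $|J|$ exceeds half its mean except with probability $O(e^{-cR})$.

For $j\in J$, the exponent of $(j,+)$ is at least $r\rho^2/2-\omega\int_0^r\langle\mu_{j,+},a\rangle$. The subtracted terms are nonnegative and sum over $j$ to $O(R^2)$. Hence only $O(R^2)$ of them exceed $1$, and $\mathcal Z_r\ge cM/R$.

It follows that $\mathbb E\pi_r=O(e^{-cR})$. Markov's inequality for $\int_0^{1-\epsilon}\pi_r\,dr$ finishes the proof. ∎

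### B.2 Hidden Siblings: Theorem 1(c), Stochastic Sampler

Take $f_j=De_j'$ and fix $s>1$. By symmetry, assume $Z=(1,+)$. Then

$$
-\log\gamma_Z=-\log\pi_s+\log\big(1+e^{-2D\langle e_1',Y_s\rangle}\big).\tag{16}
$$

*The first term vanishes in mean.* Itô's formula gives $d\mathcal Z=\langle\nabla\mathcal Z,dY\rangle$. Since $\nabla\mathcal Z\perp\mu_Z$ and $\langle\nabla\mathcal Z,a\rangle\ge0$, the process $\mathcal Z$ is a nonnegative supermartingale. So $\mathbb E\mathcal Z_s\le2M$.

Also $\langle e_1,Y_s\rangle=\langle e_1,W_s\rangle+R(s+\omega\Gamma_s)$. One of the two exponents in cluster $1$ is at least $R\langle e_1,Y_s\rangle-s(R^2+D^2)/2$. Therefore

$$
\log\frac{1-\pi_s}{\pi_s}\le\log\frac{\mathcal Z_s}M-R\langle e_1,W_s\rangle+\frac{sD^2}2-R^2\Big(\frac{s-1}2-\omega(1-\Gamma_s)\Big).
$$

Apply Lemma 9 with $2\omega\epsilon<(s-1)/4$, Markov's inequality to $\mathcal Z_s$, and the Gaussian tail bound. They show that the right side is at most $-cR^2$ except with probability $O(e^{-cR})$. Its positive part has $L^2$ norm $O(R^2)$. By Cauchy–Schwarz, $\mathbb E[-\log\pi_s]\to0$.

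*The second term.* Since $\langle e_1',a\rangle\le D\pi_r$, we have

$$
\langle e_1',Y_s\rangle\ge\langle e_1',W_s\rangle+D(s+\omega\Gamma_s).
$$

For $0<\lambda\le1$, the inequality $\log(1+e^{-x})\le e^{-\lambda x}/\lambda$ holds for all real $x$. Moreover $\Gamma_s\ge0$, and $\min(\Gamma_s,1)\to1$ in probability. Uniform integrability in (16) gives

$$
\limsup_{M\to\infty}H_\omega(s)\le\lambda^{-1}\exp\Big(-2D^2\big[\lambda(s+\omega)-\lambda^2s\big]\Big).
$$

Take $\lambda=\min(1,(1+\omega)/2)$. At $s=1$ the bracket equals $\kappa(\omega)/4$. Given $\kappa'<\kappa(\omega)$, choose $s>1$ so that the bracket exceeds $\kappa's/4$.

By (15), uniformly in $M$,

$$
H(\kappa's)\ge\Phi(-D\sqrt{\kappa's})=\exp\big(-\kappa'sD^2/2-O(\log D)\big).
$$

Taking $D$ large and then $M$ large gives $H_\omega(s)<H(\kappa's)$. ∎

### B.3 Overshoot: Theorem 5(b)

Take $f_j=(\alpha/R)e_j$ with $\alpha=4/\omega$. Means in different clusters are at squared distance at least $2(R-\alpha/R)^2$. At $s_1=3(1+2\omega)$, (5) gives

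$$
H(s_1)\le\log\big(2+2Me^{-s_1(R-\alpha/R)^2/4}\big)=\log2+o(1).
$$

Now let the target be the inner sibling $(1,-)$. Its loss is at least the log-odds of the outer sibling against it, which is

$$
\Lambda_s=\frac{2\alpha}R\big(\langle e_1,Y_s\rangle-sR\big).
$$

We have $\langle e_1,\mu_Z-a\rangle\ge(1-\pi_r)R-2\alpha/R$. So (3) gives

$$
\mathbb E\Lambda_s\ge2\alpha\omega\,\mathbb E\Gamma_s-\frac{2\alpha^2(1+2\omega)s}{R^2}.
$$

Take $s_2=R^2/(2\alpha^2(1+2\omega))$. By Lemma 9, $\mathbb E\Lambda_{s_2}\ge8-1-o(1)\ge6$ for large $M$.

Half of the classes are inner siblings, and all losses are nonnegative. Hence $H_\omega(s_2)\ge3\ge H(s_1)+2$. Finally, $s_2\ge c\,s_1\log K$ for some $c=c(\omega)>0$, and $H_\omega$ is non-increasing. ∎

### B.4 Noise Removal: Theorem 1(c), Deterministic Sampler

Along (4), the log-odds of class $k$ against the target is

$$
\log\frac{w_k}{w_Z}+\tau\langle n_\tau,\mu_k-\mu_Z\rangle-\frac{\tau^2}2|\mu_k-\mu_Z|^2.\tag{17}
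$$

By (2), the flow (4) is non-expansive in $n$, and $\frac d{d\tau}|n_\tau|\le\omega|\mu_Z-a(s,s\mu_Z)|$. Bound the last quantity using (17) at $n=0$, and integrate. Separately, maximize (17) over $\mu_k$. For every mixture, these two steps give

$$
|n_\tau|\le|n_0|+\frac{2\omega}{w_Z},\qquad-\log\gamma_Z\le\log\frac1{w_Z}+\frac{|n_\tau|^2}2.\tag{18}
$$

Given $\kappa'<4(1+\omega)$, fix $\tau_*>1$ with $\kappa'\tau_*^2<4(1+\omega)$. Then fix $D$ so large that

$$
2e^{-2(1+\omega)D^2}<\Phi(-D\tau_*\sqrt{\kappa'}).\tag{19}
$$

**Step 1: three classes without noise.** In the plane, take $\mu_0=(-R,0)$ and $\mu_\pm=(0,\pm D)$. Give them weights $w_0=1-q$ and $w_\pm=q/2$, where $w_0/w_\pm=e^{(\omega+1/2)R^2}$. Let $h(n)$ be the class-averaged loss at time $\tau_*$ when (4) starts from $n_0=n$. We bound $h(0)$ as $R\to\infty$.

For target $+$, the equation is $\dot n=\omega\,(R\gamma_0,\ D(\gamma_0+2\gamma_-))$. Put $P_\tau=\int_0^\tau\gamma_0\le\tau$. By (17), the log-odds of class $0$ is

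$$
R^2\big(\omega+\tfrac12-\omega\tau P_\tau-\tfrac12\tau^2\big)+O(1),
$$

and that of class $-$ is at most $-2D^2(\omega\tau P_\tau+\tau^2)$.

For each $\tau<1$ these show that $\gamma_0\to1$. Hence $P_1\to1$. At $\tau_*$, the first log-odds therefore tends to $-\infty$, and the second is eventually at most $-2(1+\omega)D^2$. Target $-$ is symmetric.

For target $0$, the second coordinate of $n$ stays zero and the first is nonpositive. By (17), its loss is at most $\frac q{1-q}e^{-\tau_*^2R^2/2}=o(q)$.

We can thus fix $R$ so that $h(0)\le2qe^{-2(1+\omega)D^2}$. By (19),

$$
h(0)<q\,\Phi(-D\tau_*\sqrt{\kappa'}).\tag{20}
$$

**Step 2: four distant classes.** Multiply the three weights by $p\in(0,1)$. Add outer classes at $(\pm A,0)$ and $(0,\pm A)$, each of weight $(1-p)/4$. Fix $p$ and $G$, and let $A\to\infty$. By (18), $n$ stays bounded uniformly in $A$. By (17), the loss of each outer target at $\tau_*$ tends to zero.

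For an inner target, use the time variable $t=A\tau$. On bounded intervals of $t$, the solution converges to that of

$$
\frac{d\bar n^i}{dt}=-\omega\,\frac{\sinh(t\bar n^i)}{\cosh(t\bar n^1)+\cosh(t\bar n^2)+\frac{2p}{1-p}e^{t^2/2}},\qquad\bar n_0=G,\quad i=1,2.\tag{21}
$$

Each coordinate moves monotonically toward zero. So $\bar n_t$ has a limit $N_p(G)$, with $|N_p(G)|\le|G|$.

By (17) and (18), the outer classes have posterior mass at most $Ce^{-\tau^2A^2/8}$ for large $A$, where $C$ does not depend on $A$. Their total contribution to the drift on $[T/A,\tau_*]$ is thus at most $C'\int_T^\infty e^{-t^2/8}dt$. The three-class flow is non-expansive and moves by $O(T/A)$ before time $T/A$.

Let $A\to\infty$ and then $T\to\infty$. We find that $n_{\tau_*}$ converges to the three-class solution started from $N_p(G)$. Dominated convergence, justified by (18), gives

$$
\lim_{A\to\infty}H^{\rm det}_\omega(\tau_*^2)=p\,\mathbb E\,h(N_p(G)).\tag{22}
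$$

**Step 3: the noise disappears.** Set $p=0$ in (21), and write $x=\max_i|\bar n^i|$. Then

$$
\frac d{dt}\frac{|\bar n|^2}2\le-\frac\omega2\,x\tanh(tx),
$$

so $\bar n_t\to0$. Solutions of (21) depend continuously on $p$ over bounded time intervals, and $|\bar n_t|$ never increases. Hence $N_p(G)\to0$ as $p\to0$.

The function $h$ is continuous, and by (18) it grows at most quadratically. Therefore $\mathbb E\,h(N_p(G))\to h(0)$. For small $p$ and then large $A$, (22), (20) and (15) give

$$
H^{\rm det}_\omega(\tau_*^2)<pq\,\Phi(-D\tau_*\sqrt{\kappa'})\le H(\kappa'\tau_*^2).\qquad\blacksquare
$$
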